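# How much can cross Venn–Abers predictors gain by giving up validity?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive Venn–Abers predictors (IVAPs) have a guarantee of perfect calibration. Cross Venn–Abers predictors (CVAPs) lack it but are more accurate in experiments. This paper bounds their advantage for IID data split into $K\ge2$ folds of large size $n$, with each loss function paired with its own minimax merging rule.

Given a CVAP based on any deterministic, order-invariant scoring algorithm, we construct a randomized IVAP on the same data whose expected loss is larger by at most $O(n^{-1/2})$ for Brier loss and $O(n^{-2/5}\ln^2n)$ for log loss. No stability of the algorithm is assumed. Examples show that no IVAP can improve either exponent in the worst case (for Brier loss, when $K\le n^{1/4}$). For Brier loss, $K$ runs of the algorithm suffice. For log loss and fixed $K\ge3$, no bounded number of runs on data-independent subsets makes the worst-case gap vanish.

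## 1 Introduction

The predictors compared in this paper were introduced by Vovk, Petej, and Fedorova [1] as fast versions of Venn–Abers predictors [2]. An IVAP trains a scoring algorithm on one part of the data and calibrates it on the rest. A CVAP merges $K$ IVAPs, each calibrated on a different fold. In [1], IVAPs are proved to be valid, while CVAPs win the experiments. A user therefore seems to have to choose between validity and accuracy.

We ask how much this choice costs when the IVAP may use its own scoring algorithm, such as an ensemble of runs of the given one. Write $R$ for expected loss, let both predictors receive $l=Kn$ observations, and set

$$
\Delta(K,n):=\sup_{\mathcal A}\ \inf_{\rm IVAP}\ \sup_{\mu}\ \bigl(R({\rm IVAP})-R({\rm CVAP}_{\mathcal A})\bigr).
$$

Here $\mathcal A$ ranges over deterministic, order-invariant scoring algorithms on arbitrary object spaces, and $\mu$ over distributions of one observation. The infimum is over all sizes of the calibration set and all, possibly randomized, scoring algorithms. For $n$ larger than an absolute constant we prove the following, with absolute constants $c,C>0$.

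- For Brier loss, $\Delta\le Cn^{-1/2}$. If $K\le n^{1/4}$, then also $\Delta\ge cn^{-1/2}$.
- For log loss, $cn^{-2/5}\le\Delta\le Cn^{-2/5}\ln^2n$.

Our IVAP for Brier loss runs $\mathcal A$ exactly $K$ times, as the CVAP does. For log loss and fixed $K\ge3$, any bounded number of runs on data-independent subsets can leave a gap that does not vanish as $n\to\infty$.

Earlier analyses fix the scoring function. Kotłowski, Koolen, and Malek [3] and Manokhin [4] compare the loss of an IVAP with that of the best increasing function of its score, and van der Laan and Alaa [5] bound its conditional calibration error. These results do not cover the gain from merging different scoring functions, which can be of constant order. Ranjan and Gneiting [6] showed that an average of distinct calibrated forecasts is miscalibrated, and they and Rahaman and Thiery [7] recommend calibrating after pooling. Our constructions follow this advice. The difficulty is that a CVAP leaves no data for the last step, and an unstable algorithm can behave quite differently once any data are withheld. For log loss we also use the stability of subsample averages, an idea developed by Soloff, Barber, and Willett [8].

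Section 2 gives definitions and two lemmas about IVAPs. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 is about the number of runs.

## 2 Inductive and cross Venn–Abers predictors

The $l$ training observations and the test observation $(X,Y)$ are IID, with labels in $\{0,1\}$. The loss $\lambda(p,y)$ is either the *Brier loss* $(y-p)^2$ or the *log loss* $-y\ln p-(1-y)\ln(1-p)$; these differ from the losses in [1] by constant factors. We write $\|\cdot\|$ for the $L^2$ norm and $a\lesssim b$ for $a\le Cb$. The constants $c,C>0$ can change from line to line and are absolute, except in Section 5. Throughout, $n$ is sufficiently large, and "increasing" means non-decreasing.

An IVAP sets aside $k\ge1$ observations as its *calibration set* and obtains a scoring function from the others, the *proper training set*. Let $s_i$ and $y_i$ be the calibration scores and labels. For a test score $s$ it outputs the pair $(p_0,p_1)$, where

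$$
p_y=\max_{a\le s}\ \min_{b\ge s}\ \frac{y+\sum_{i:\,s_i\in[a,b]}y_i}{1+|\{i:s_i\in[a,b]\}|}.\tag{1}
$$

This is the value at $s$ of the isotonic regression with $(s,y)$ added, and the max and min can be interchanged [9]. It follows that $p_0\le p_1$, that both are increasing in $s$, and that $p_1$ and $1-p_0$ are at least $1/(k+1)$. We use capital letters for the corresponding random variables. The validity guarantee ([1], Proposition 1 and its proof) is

$$
\mathbb E(Y\mid P_Y)=P_Y.\tag{2}
$$

The minimax rules of [1, Section 4] turn the pair into one probability:

$$
p=p_1+\tfrac12(p_0^2-p_1^2)\quad\text{(Brier)},\qquad p=\sigma(z),\ \ z=\ln p_1-\ln(1-p_0)\quad\text{(log)},
$$

where $\sigma(z)=1/(1+e^{-z})$. In both cases $p\in[p_0,p_1]$ and $p$ is increasing in $s$. We put $R({\rm IVAP})=\mathbb E\lambda(P,Y)$.

A CVAP splits the training set into $K$ folds of size $n$. Its $j$th *member* is the IVAP calibrated on fold $j$, with $\mathcal A$ trained on the other $m:=l-n$ observations. For Brier loss the CVAP averages the members' $p$. For log loss it averages their $z$ and applies $\sigma$, which is the geometric-mean rule of [1].

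We first state two lemmas and then prove them. The first is essentially known [3, 4].

**Lemma 1.** *Fix a scoring function, and let $S$ be the score of $X$. An IVAP with $k$ calibration observations has $\mathbb E(P_1-P_0)\lesssim k^{-1/2}$. If the scoring function takes at most $d$ values, then $\mathbb E(P_1-P_0)\le d/(k+1)$. For either loss and any increasing $g$ with values in $[0,1]$,*

$$
\mathbb E\lambda(P,Y)\le\mathbb E\lambda(g(S),Y)+\mathbb E(P_1-P_0).
$$

The second lemma describes the effect of deleting calibration observations. Logarithms of small probabilities are sensitive to deletion, and we compensate by pushing them slightly outwards. Set

$$
L:=\ln(n+1),\qquad\tau:=L^2n^{-2/5},\qquad G_t(u):=\max(\ln u-t\tau/u,\,-L),\qquad G:=G_1,
$$

with $G_t(0):=-L$. For $t\ge0$, the function $G_t:[0,1]\to[-L,0]$ is increasing.

**Lemma 2.** *Fix a scoring function. Let $(P_0,P_1)$ be computed from $n$ calibration observations, and $(P_0',P_1')$ after deleting $\theta n$ prespecified ones, where $0\le\theta\le3/4$. Put $z=\ln P_1-\ln(1-P_0)$ and $z'=G(P_1')-G(1-P_0')$. Then:*

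*(a) $\|P_y'-P_Y\|^2\lesssim(\theta L/n)^{2/3}+L^2/n$ for $y=0,1$;*

*(b) $\|z'-G(P_Y)+G(1-P_Y)\|^2\lesssim\tau$;*

*(c) if $\theta\le\tau$, then $\mathbb E\bigl[(1-Y)(z'-z)^++Y(z-z')^+\bigr]\lesssim\tau$.*

Both proofs use a window argument familiar from risk bounds for isotonic regression [10]. Sort the calibration observations together with $(X,Y)$ by score, breaking ties at random, and let $N$ be their number. Let $f_1\le\dots\le f_N$ be the isotonic regression of their true labels. Set $f_i=0$ for $i<1$ and $f_i=1$ for $i>N$. The position $I$ of the test observation is uniform given the sorted sequence, and $P_Y=f_I$. If $\Phi$ is increasing with values in an interval of length $\Lambda$, telescoping gives

$$
\mathbb E\bigl(\Phi(f_{I+r})-\Phi(f_{I-r})\bigr)\le2r\Lambda/N,\qquad r=1,2,\dots\tag{3}
$$

A *window* is an interval of positions that contains $I$ and splits no group of tied scores. Let $u_W$ be the average label in a window $W$. Let $u_W'$ be the average after the deletions, if any, and after replacing the test label by $y$.

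Suppose $I+r\le N$. In the min–max form of (1), take $b$ at the right end of the level set of $f$ containing $I+r$. At the ends of tie groups, partial sums of labels are at least partial sums of $f$, with equality at the ends of level sets. So every window ending at $b$ has $u_W\le f_{I+r}$. The left side is symmetric. Hence, for each $r\ge1$,

$$
u_-'\le P_y'\le u_+',\qquad u_-\ge f_{I-r},\qquad u_+\le f_{I+r},\tag{4}
$$

where each pair $(u_\pm,u_\pm')$ is either $(u_W,u_W')$ for a window with $|W|>r$ or, at the boundary, $(0,0)$ or $(1,1)$.

*Proof of Lemma 1.* Without deletions $|u_\pm'-u_\pm|\le1/r$, so $P_1-P_0\le f_{I+r}-f_{I-r}+2/r$. Apply (3) with $r=\lceil\sqrt k\rceil$.

If the tie group of the test observation has size $w$, changing $y$ changes every ratio in (1) by at most $1/w$. With at most $d$ groups, $\mathbb E(1/w)\le d/N$.

Isotonic regression minimizes both empirical losses over increasing functions [9], so $\mathbb E\lambda(P_Y,Y)\le\mathbb E\lambda(g(S),Y)$. The difference $\lambda(p,y)-\lambda(p_y,y)$ is the same for $y=0$ and $y=1$. For log loss it is $\ln(1+p_1-p_0)$, and for Brier loss it is at most $2\min(p-p_0,p_1-p)$. Both are at most $p_1-p_0$. ∎

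*Proof of Lemma 2.* Given the sorted sequence and $I$, the deleted set is a uniformly random subset of the other positions. For a window of size $w$,

$$
u_W'-u_W=\frac{y-Y-\sum_{i\in W\text{ deleted}}(y_i-u_W)}{w-|\{i\in W\text{ deleted}\}|}.
$$

The mean of the sum is at most 1 in absolute value, and under sampling with replacement its variance would be at most $\theta wu_W$. Bernstein's inequality also holds without replacement [11, Theorem 4]. So with probability at least $1-1/n$, for all windows at once, the numerator is $O(\sqrt{\theta wu_WL}+L)$, and the denominator is at least $w/8$ whenever $w\ge CL$. On this event, for every $r$, both pairs $(u,u')$ in (4) satisfy

$$
|u'-u|\lesssim\sqrt{\theta Lu/r}+L/r.\tag{5}
$$

(For $w<CL$ this is trivial.) Considering the cases $u\ge L/r$ and $u<L/r$ separately, we also get

$$
|\sqrt{u'}-\sqrt u|\lesssim\sqrt{L/r}.\tag{6}
$$

Let $\Phi$ be as in (3). Suppose that (5) implies $|\Phi(u')-\Phi(u)|\le\sqrt{a/r}+b/r$, where $b\ge\Lambda$. For $0<t\le\Lambda$ take $r=\lceil a/t^2+b/t\rceil$. By (3), (4), and Markov's inequality,

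$$
\mathbb P\bigl(|\Phi(P_y')-\Phi(P_Y)|>3t\bigr)\le\frac1n+\frac{2r\Lambda}{Nt}\lesssim\frac{a\Lambda}{nt^3}+\frac{b\Lambda}{nt^2}.
$$

Truncating this bound at 1 and integrating against $t\,dt$ gives

$$
\|\Phi(P_y')-\Phi(P_Y)\|^2\lesssim(a\Lambda/n)^{2/3}+b\Lambda L/n.\tag{7}
$$

For (a), take $\Phi(u)=u$, $a=C\theta L$, and $b=CL$.

For (b), note that $G$ is constant on $[0,\tau/L]$. Elsewhere its derivative with respect to $\sqrt u$ is at most $2(1+L)\sqrt{L/\tau}$. By (6) we can take $a=CL^4/\tau$ and $b=\Lambda=L$, and then (7) gives $\|G(P_1')-G(P_Y)\|^2\lesssim\tau$. Flipping the labels and negating the scores gives the same bound for $G(1-P_0')-G(1-P_Y)$.

For (c), take $r=\lceil\sqrt n\rceil$. We claim that (5) implies

$$
G_4(u)-CL/r\le G(u')\le G_0(u)+CL/r.\tag{8}
$$

If $\max(u,u')\le\tau/L$, then $G_4(u)=G(u')=-L$ and (8) holds. Otherwise (6) gives $u/2\le u'\le2u$, because $L/r=o(\tau/L)$. By (5) and the inequality between arithmetic and geometric means,

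$$
|\ln u'-\ln u|\le C\sqrt{\frac{\theta L}{ru'}}+\frac{CL}{ru'}\le\frac{\tau}{u'}+\frac{CL}{r},
$$

and (8) follows.

We always have $\ln P_1\ge G_0(f_I)$. If $Y=1$, we also have $\ln P_1\le G_4(f_I)+4\tau/f_I$. By (2), $\mathbb E(Y/f_I)\le1$, with $0/0:=0$. The exceptional event contributes at most $L/n$, so (3), (4), and (8) give

$$
\mathbb E\bigl(G(P_1')-\ln P_1\bigr)^+\lesssim L/\sqrt n,\qquad\mathbb E\,Y\bigl(\ln P_1-G(P_1')\bigr)^+\lesssim\tau+L/\sqrt n.
$$

Adding the same bounds with the labels flipped proves (c). ∎

## 3 Making inductive predictors out of cross ones

Both constructions withhold a small set $H$ for the final calibration. They train $\mathcal A$ only on sets of size exactly $m$, since nothing is known about its behaviour at other sizes. They round scores by

$$
{\rm round}_\kappa(z):=\lfloor\kappa z+\zeta\rfloor/\kappa,
$$

where $\zeta$ is uniform on $[0,1)$ and is drawn once. This rounding is unbiased and has variance at most $\kappa^{-2}$.

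**Algorithm 1** (Brier loss)

1. Set $k=\lceil n^{3/4}\rceil$ and $\kappa=\lceil n^{1/4}\rceil$. Split the training set $T$ into $H$ of size $k$, sets $B_1,\dots,B_K$ of size $n-k$, and a remainder of size $(K-1)k$.
2. For each $j$, train $\mathcal A$ on $T\setminus(H\cup B_j)$ and calibrate on $B_j$. Let $Q^j(x)$ be the resulting Brier-merged probability.
3. Return the IVAP with calibration set $H$ and scoring function ${\rm round}_\kappa\bigl(\frac1K\sum_jQ^j(x)\bigr)$.

**Algorithm 2** (log loss)

1. Set $k=\lceil n^{3/5}\rceil$, $\kappa=\lceil n^{1/5}\rceil$, and $M=\lceil n^{2/5}\rceil$. Let $H$ consist of the last $k$ training observations.
2. Independently $M$ times, split $T\setminus H$ at random into parts of sizes $m$ and $n-k$. Train $\mathcal A$ on the first part and calibrate on the second. Let $Z(x)$ be the average of $G(p_1)-G(1-p_0)$ over these $M$ predictors.
3. Return the IVAP with calibration set $H$ and scoring function ${\rm round}_\kappa(Z(x))$.

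Neither scoring function depends on $H$, so both predictors satisfy (2). By Lemma 1, their expected widths $\mathbb E(P_1-P_0)$ are $O(n^{-1/2})$ and $O(Ln^{-2/5})$, respectively.

In the next two propositions, $\mathcal A$ is any deterministic, order-invariant scoring algorithm, $K\ge2$, $n$ exceeds an absolute constant, and the distribution is arbitrary.

**Proposition 1.** *For Brier loss, Algorithm 1 satisfies $R({\rm IVAP})\le R({\rm CVAP}_{\mathcal A})+Cn^{-1/2}$.*

**Proposition 2.** *For log loss, Algorithm 2 satisfies $R({\rm IVAP})\le R({\rm CVAP}_{\mathcal A})+Cn^{-2/5}\ln^2n$.*

We need two consequences of Hoeffding's decomposition [12]. Let $F$ be a square-integrable symmetric function of $d$ IID variables, and let $w_i$ be the variance of its component of degree $i\ge1$. Its conditional expectation $F_t$ given $t$ of the variables has variance $\sum_iw_i\binom ti/\binom di$. The U-statistic $U_N$ with kernel $F$ on $N\ge d$ variables has variance $\sum_iw_i\binom di/\binom Ni$. These expressions are convex in $t$ and $N$, respectively. Therefore

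$$
\operatorname{Var}F_t\le\frac t{d-t}\,\|F-F_t\|^2\qquad(t<d),\tag{9}
$$

$$
\operatorname{Var}U_{l-k}-\operatorname{Var}U_l\le\frac k{l-d}\operatorname{Var}F\qquad(d\le l-k).\tag{10}
$$

### 3.1 Brier loss

The members in Algorithm 1 share more training data than those of the CVAP, so averaging them gains less. We show that only a fraction $O(k/n)$ of the gain is lost, and that the final calibration recovers this loss up to second order.

*Proof of Proposition 1.* Put $\delta=k/n$. Let $P^j$ be the predictions of the CVAP's members, and let $\bar P$ and $\bar Q$ be the averages over $j$. The ambiguity decomposition [13] and exchangeability of the members give

$$
\|Y-\bar P\|^2=\|Y-P^1\|^2-V_P,\qquad V_P:=\|P^1-\bar P\|^2=\frac{K-1}{2K}\|P^1-P^2\|^2,\tag{11}
$$

and likewise for $Q$.

*Single members.* Couple $P^1$ and $Q^1$ to have the same proper training set and independent calibration sets. Since $P^1$ is an increasing function of the score, Lemma 1 gives

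$$
\|Y-Q^1\|^2\le\|Y-P^1\|^2+Cn^{-1/2}.\tag{12}
$$

*Pairs of members.* Let $h(A,B)$ be the merged prediction for $X$ with proper training set $A$ and calibration set $B$. Take independent samples $J$ of size $(K-2)n$, $D$ and $D'$ of size $k$, and $B_1$ and $B_2$ of size $n-k$. Writing unions by juxtaposition, we can realize the two pairs as

$$
\begin{aligned}
P^1&=h(JDB_2,\,B_1D'),&P^2&=h(JD'B_1,\,B_2D),\\
Q^1&=h(JDB_2,\,B_1),&Q^2&=h(JDB_1,\,B_2).
\end{aligned}
$$

Let $\tilde Q^2=h(JD'B_1,B_2)$. Lemma 2(a), with $\theta=0$ and $\theta=\delta$, shows that $\|P^1-Q^1\|^2$ and $\|P^2-\tilde Q^2\|^2$ are $O(n^{-5/6}L^{2/3})$. This is $O(\delta n^{-1/2})$, so

$$
\|P^1-P^2\|^2\le(1+\delta)\|Q^1-\tilde Q^2\|^2+Cn^{-1/2}.\tag{13}
$$

Let $E_D$, $E_1$, and $E_2$ be the operators that integrate out $D$, $B_1$, and $B_2$, and let $\Pi=1-E_D$. They are commuting orthogonal projections, and

$$
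\|Q^1-\tilde Q^2\|^2=\|Q^1-Q^2\|^2+2\langle\Pi Q^1,\Pi Q^2\rangle.\tag{14}
$$

Write $Q^j=a_j+e_j$ with $a_j=E_jQ^j$. By symmetry we can set

$$
\beta:=\|e_1\|=\|e_2\|,\qquad\rho:=\|a_1-E_2a_1\|=\|a_2-E_1a_2\|.
$$

Given $X,J,D$, the variables $a_1$ and $a_2$ are IID. Hence $\rho\le\|a_1-a_2\|\le\|Q^1-Q^2\|+2\beta$.

To bound $\beta$, split $B_1$ into parts $B'$ and $B''$ of size at least $n/4$. By Lemma 2(a), the variables $Q^1$, $h(JDB_2,B')$, and $h(JDB_2,B'')$ are within $O((L/n)^{1/3})$ of one another in $L^2$. The last two are independent given $X,J,D,B_2$, so their expected conditional variances are $O((L/n)^{2/3})$. Therefore $\beta^2\lesssim(L/n)^{2/3}\lesssim n^{-1/2}$.

Both $a_1$ and $e_1$ are symmetric in the $n$ observations of $DB_2$. Applying (9) conditionally gives

$$
\|\Pi E_2a_1\|\le\sqrt{2\delta}\,\rho,\qquad\|\Pi E_2e_1\|\le\sqrt{2\delta}\,\beta,
$$

and the same holds with the indices 1 and 2 exchanged. Expand the inner product in (14) over the mutually orthogonal projections $E_1E_2$, $(1-E_1)E_2$, $E_1(1-E_2)$, and $(1-E_1)(1-E_2)$. By Cauchy–Schwarz, the four terms are at most

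$$
2\delta\rho^2,\qquad\sqrt{2\delta}\,\beta\rho,\qquad\sqrt{2\delta}\,\beta\rho,\qquad\beta^2.
$$

Their sum is $O(\delta\|Q^1-Q^2\|^2+n^{-1/2})$. Combining this with (11)–(14), we obtain an absolute constant $C_1$ such that

$$
\|Y-\bar Q\|^2\le\|Y-\bar P\|^2+C_1\delta V_Q+Cn^{-1/2}.\tag{15}
$$

*Final calibration.* By (2) and Lemma 1, $|\mathbb E(Y-Q^1)Q^1|\lesssim n^{-1/2}$. Hence

$$
\mathbb E(Y-\bar Q)\bar Q=\mathbb E(Y-Q^1)Q^1+V_Q\ge V_Q-Cn^{-1/2}.
$$

This is the miscalibration found in [6]. With $t=C_1\delta/2$, it gives

$$
\|Y-(1+t)\bar Q\|^2\le\|Y-\bar Q\|^2-2tV_Q+t^2+Cn^{-1/2}\le\|Y-\bar P\|^2+Cn^{-1/2},
$$

where we used (15) and $t^2\lesssim n^{-1/2}$. Rounding $\bar Q$ adds $O(\kappa^{-2})$. Lemma 1 with $g(s)=\min(1,(1+t)s)$ adds at most $(\kappa+1)/(k+1)$. Both are $O(n^{-1/2})$. ∎

### 3.2 Log loss

*Proof of Proposition 2.* The log loss of $\sigma(z)$ is $\ell(z,y)=\ln(1+e^z)-yz$. As a function of $z$ it is convex and 1-Lipschitz, with second derivative at most $1/4$. It is increasing for $y=0$ and decreasing for $y=1$.

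Let $h(A,B)$ now denote $G(p_1)-G(1-p_0)\in[-L,L]$, computed for $X$ from proper training set $A$ and calibration set $B$. Let $\bar z'$ be the average of $h$ over the CVAP's members, with $k$ observations deleted from each calibration set and the proper training sets unchanged. By Lemma 2(c),

$$
\mathbb E\ell(\bar z',Y)\le R({\rm CVAP}_{\mathcal A})+C\tau.\tag{16}
$$

Fix a split of the first $l-k$ observations into $A$ and $B$ of sizes $m$ and $n-k$, and write $h=h(A,B)$. Let $\mathcal F_N$ be generated by $(X,Y)$, the multiset of the first $N$ training observations, and the sequence of the remaining ones. Put $Z_N=\mathbb E(h\mid\mathcal F_N)$. Every term of $\bar z'$ has conditional expectation $Z_l$ given $\mathcal F_l$. By Jensen's inequality,

$$
\mathbb E\ell(Z_l,Y)\le\mathbb E\ell(\bar z',Y).\tag{17}
$$

We have $Z_{l-k}-Z_l=\Pi h$, where $\Pi=\mathbb E(\cdot\mid\mathcal F_{l-k})-\mathbb E(\cdot\mid\mathcal F_l)$ is an orthogonal projection. Let $h^\circ$ be defined like $h$ but with only $\lfloor n/2\rfloor$ observations of $B$. Apply Lemma 2(b) to both, regarding their calibration sets as subsets of $B\cup H$. This gives $\|h-h^\circ\|^2\lesssim\tau$.

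The variable $h^\circ$ depends on only $d=m+\lfloor n/2\rfloor$ training observations. Applying (10) to its symmetrization, conditionally on $X$, gives $\|\Pi h^\circ\|^2\le2kL^2/n$. Hence

$$
\|Z_{l-k}-Z_l\|^2\lesssim\tau.
$$

Let $S$ be the test score in Algorithm 2. Given the data, $Z(X)$ is an average of $M$ independent variables with mean $Z_{l-k}$. Therefore $\mathbb E(S\mid\mathcal F_l)=Z_l$ and

$$
\|S-Z_l\|^2\lesssim\kappa^{-2}+L^2/M+\tau\lesssim\tau.
$$

Taylor's formula gives $\mathbb E\ell(S,Y)\le\mathbb E\ell(Z_l,Y)+C\tau$. The score takes $O(\kappa L)$ values, so Lemma 1 with $g=\sigma$ adds $O(\kappa L/k)=O(\tau)$. Together with (16) and (17), this proves the proposition. ∎

## 4 Comparison with arbitrary inductive predictors

In this section the IVAP may know $\mathcal A$ and may use any scoring algorithm, however expensive.

**Proposition 3.** *Let $K\ge2$, and let $n$ exceed an absolute constant. For log loss there is a deterministic, order-invariant algorithm $\mathcal A$, depending on $K$ and $n$, such that every IVAP satisfies*

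$$
R({\rm IVAP})\ge R({\rm CVAP}_{\mathcal A})+cn^{-2/5}
$$

*under some distribution. If $K\le n^{1/4}$, the same holds for Brier loss with $cn^{-1/2}$ in place of $cn^{-2/5}$.*

We give one example that defeats small calibration sets and, for each loss, one that defeats large ones. The required algorithm acts on the disjoint union of the two object spaces.

### 4.1 Small calibration sets

**Lemma 3.** *Let $X$ be uniform on $[1/4,3/4]$ and $\mathbb P(Y=1\mid X)=X$. For every scoring function, every $k\ge1$, and either merging rule, the IVAP satisfies $\mathbb E|P-X|\ge ck^{-1/3}$.*

The distribution here is known to the scoring algorithm, so the usual minimax lower bounds do not apply.

*Proof.* For fixed $k$, the prediction lies in a fixed finite set, so $\mathbb E|P-X|$ is bounded away from zero. If the lemma fails, there is therefore a sequence of scoring functions and sizes $N=k+1\to\infty$ with $\mathbb E|P-X|=o(N^{-1/3})$. Sort the $N$ observations as in Section 2. By Lemma 1,

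$$
\mathbb E\sum_i|f_i-x_i|=N\,\mathbb E|P_Y-X|=o(N^{2/3}).
$$

Put $\gamma=N^{-1/3}$, $F_t=\{i:f_i\le t\}$, and $J_t=\{i:x_i\le t\}$. Each of

$$
|F_t\triangle J_t|,\qquad|F_{t+\gamma}\triangle J_{t+\gamma}|,\qquad\gamma^{-1}\sum_{i\in F_{t+\gamma}\setminus F_t}|f_i-x_i|
$$

integrates over $t\in\mathbb R$ to $\sum_i|f_i-x_i|$. So we can choose a non-random $t\in[1/4,1/2]$, depending on $N$, at which all three have expectation $o(N^{2/3})$.

Write $\xi(F)=\sum_{i\in F}(y_i-x_i)$. The labels and the fitted values have the same sum on every level set of $f$. Hence $\xi(F_{t+\gamma}\setminus F_t)=o_P(N^{1/3})$.

Choose $r=o(N^{2/3})$ such that $|F_t\triangle J_t|\le r$ with probability tending to 1. Condition on the objects and their order, so that the terms $y_i-x_i$ are independent and centred. The set $F_t$ is an initial segment. Let $F^\circ$ be the shortest initial segment with $|F^\circ\triangle J_t|\le r$, when there is one. Any other such segment extends $F^\circ$ by at most $2r$ positions.

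Apply Chebyshev's inequality to $\xi(F^\circ)-\xi(J_t)$ and Kolmogorov's maximal inequality to these extensions. This gives $\xi(F_t)-\xi(J_t)=o_P(N^{1/3})$. The same holds at $t+\gamma$, and so

$$
\xi(J_{t+\gamma}\setminus J_t)=o_P(N^{1/3}).
$$

But the left side is a sum of $N$ bounded, centred IID variables with total variance at least $\frac3{16}N^{2/3}$. This contradicts the central limit theorem. ∎

Condition on the proper training set and on any randomization. By Lemma 3, and Pinsker's inequality for log loss, every IVAP exceeds the optimal expected loss for this distribution by at least $ck^{-2/3}$.

Now let $\mathcal A$ ignore its data. It divides $[1/4,3/4]$ into $\lceil n^{1/3}\rceil$ equal cells and scores $x$ by the midpoint of its cell. By Lemma 1, each member of the CVAP is within $O(n^{-2/3})$ of the optimum, and by convexity so is the CVAP. Thus

$$
R({\rm IVAP})-R({\rm CVAP}_{\mathcal A})\ge ck^{-2/3}-Cn^{-2/3}.
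$$

This proves Proposition 3 for $k\le n^{3/5}$ under log loss and for $k\le n^{3/4}$ under Brier loss.

### 4.2 Large calibration sets

We need problems in which every training observation is useful and the CVAP extracts almost all the information.

A *hint model* consists of a random element $\Theta$, which determines a label $Y$ and side information $U$, and of *hints* $W_0,\dots,W_l$ that are IID given $\Theta$. Let $b(N)$ be the least expected loss in predicting $Y$ from $U,W_0,\dots,W_N$.

Fix a real-valued function $\varphi$ of $U$, $W_0$, and a multiset of $m$ hints. Split $W_1,\dots,W_l$ into $K$ folds, and let $S^j$ be the value of $\varphi$ with fold $j$ omitted. Calibrate each $S^j$ by (1) on $n$ fresh independent copies of $(S^j,Y)$, and merge the results as a CVAP does. Let $R^*$ be the expected loss in this idealized experiment.

**Lemma 4.** *For every hint model, every $\varphi$, and every $\epsilon>0$, there is a deterministic, order-invariant $\mathcal A$ with the following property. For all $k$, every IVAP with $k$ calibration observations satisfies*

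$$
R({\rm IVAP})-R({\rm CVAP}_{\mathcal A})\ge b(l-k)-R^*-\epsilon
$$

*under some distribution.*

*Proof.* We choose the distribution at random and bound the average gap. Draw independent copies $\Theta_1,\dots,\Theta_M$ of $\Theta$, with labels $Y_q$ and side information $U_q$. Given these, generate an observation by drawing a uniform index $q\le M$ and, independently, a vector $w$ containing one fresh hint about each of $\Theta_1,\dots,\Theta_M$. The object is $(q,U_q,w)$ and the label is $Y_q$.

The algorithm $\mathcal A$ scores this object by applying $\varphi$ to $U_q$, $w_q$, and the $q$th hints of its training objects. Conditionally on the $l+1$ indices being distinct, the CVAP performs the idealized experiment. All losses are at most $\ln(l+2)$, so its average loss tends to $R^*$ as $M\to\infty$.

For an IVAP, condition on the proper training set, the randomization, all the $U_q$, and the test object's vector $w$. This fixes the scores of the $M$ possible test objects $(q,U_q,w)$. The labels $Y_q$ remain independent, because the likelihood factorizes over $q$. Except for the at most $l$ indices occurring in the proper training set, the conditional law of $Y_q$ is its posterior given $U_q$ and $l-k+1$ hints.

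Whatever the calibration set, the $M$ predictions are increasing in these scores and lie in a finite set depending only on $l$. So the number of possible vectors of predictions is polynomial in $M$. By Hoeffding's inequality and a union bound, the loss averaged over $q$ is close to its conditional mean for all these vectors at once. The expected largest deviation is $O(\sqrt{\ln M/M})$, with a constant depending only on $l$.

The test index is uniform and independent of everything else. So the IVAP's average loss is at least $(1-l/M)\,b(l-k)-O(\sqrt{\ln M/M})$, uniformly over IVAPs. It remains to take $M$ large. ∎

*Proof of Proposition 3 for log loss and $k>n^{3/5}$.* We hide the label in a version of the tribes function [14]. Put

$$
d=\lfloor K/2\rfloor,\qquad\nu_N=1-(1-1/l)^{N+1},\qquad\pi_N=\nu_N^d,\qquad J=\lceil1/\pi_l\rceil.
$$

Let $Y$ be a fair coin. Let $\Theta$ consist of $Y$ and a $J\times d$ array of bits, uniform subject to every row having parity $Y$. A hint reveals each entry independently with probability $1/l$. There is no side information.

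A fully revealed row determines $Y$, and without one $Y$ is still a fair coin. Hence $b(N)=(1-\pi_N)^J\ln2$. Since $\pi_l\le\nu_l\le3/4$, we have $c\le(1-\pi_l)^J\le1/e$.

For $k\le n$ we have $\nu_l-\nu_{l-k}\ge k/(4l)$. As $d\ge K/3$, this gives $\pi_{l-k}\le\pi_le^{-k/(12n)}$. By convexity,

$$
b(l-k)-b(l)\ge J(1-\pi_l)^{J-1}(\pi_l-\pi_{l-k})\ln2\ge ck/n.
$$

Since $b$ is monotone, $b(l-k)-b(l)\ge cn^{-2/5}$ for all $k>n^{3/5}$.

Let $\varphi$ be $2Y-1$ if its hints reveal a full row, and $0$ otherwise. Suppose that all the hints together reveal a row. Then at most $d$ hints suffice to reveal it, and they lie in at most $d$ folds. So at least half of the scores $S^j$ are nonzero. It follows that each of the values $-1,0,1$ of $S^j$ has probability at least $c$.

Consider the logit $z^j$ of one member. If $S^j\ne0$ and $n'$ calibration scores equal $S^j$, then (1) gives $(2Y-1)z^j\ge\ln(n'+1)$. If $S^j=0$, then $z^j=\ln\frac{n_1+1}{n_0+1}$, where $n_y$ counts the calibration observations with score 0 and label $y$. The counts $n_0$ and $n_1$ have equal means, and $|z^j|\le L$ always. Binomial concentration therefore gives

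$$
(2Y-1)z^j\ge|S^j|\ln(cn)-\epsilon_j,\qquad\epsilon_j\ge0,\qquad\mathbb E\epsilon_j\lesssim n^{-1/2}.\tag{18}
$$

Apart from the average of the $\epsilon_j$, the merged prediction thus has loss at most $(cn)^{-1/2}$ when some row is revealed, and at most $\ln2$ otherwise. Hence $R^*\le b(l)+Cn^{-1/2}$. Lemma 4 gives a gap of at least $cn^{-2/5}$. ∎

This example does not work for Brier loss, since an arithmetic mean is not confident when only half of its terms are. We use weak Gaussian hints instead.

*Proof of Proposition 3 for Brier loss and $k>n^{3/4}$.* Let $v=c_0n^{-1/4}$, where $c_0\le1$ will be chosen later. Then $Kv\le1$. Put $a=v/n$. Let $Y$ be a fair coin and $\tilde Y=2Y-1$. Given $Y$, draw independently

$$
U\sim\mathcal N(\tilde Y,1),\qquad W_i\sim\mathcal N(a\tilde Y,a),
$$

and take $\Theta=(Y,U)$.

Given $Y$, the sum $Z_N=U+W_0+\dots+W_N$ has law $\mathcal N(t_N\tilde Y,t_N)$, where $t_N=1+(N+1)a\in[1,3]$. The posterior probability of $Y=1$ is $\sigma(2Z_N)$. Since $ka\le1$, with probability at least $c$ we have both $|Z_{l-k}|\le1$ and $\sqrt{ka}\le|Z_l-Z_{l-k}|\le3\sqrt{ka}$. Hence

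$$
b(l-k)-b(l)=\|\sigma(2Z_l)-\sigma(2Z_{l-k})\|^2\ge cvk/n.\tag{19}
$$

Let $F_j$ be the sum of the hints in fold $j$, and let $\bar F$ be the average of these sums. Member $j$ can compute

$$
Z^j:=U+W_0+\frac K{K-1}\sum_{i\ne j}F_i=Z_l+\xi_j,\qquad\xi_j=\frac K{K-1}(\bar F-F_j).
$$

The $\xi_j$ sum to zero. They are centred Gaussian variables, independent of $(Y,Z_l)$, with variance $v'=vK/(K-1)\le2v$. Consequently

$$
\eta_j:=\mathbb E(Y\mid Z^j)=\sigma(2\gamma Z^j),\qquad\gamma=\frac{t_l}{t_l+v'}\in[1-2v,1].
$$

Let $\varphi$ be $\eta_j$ rounded down to a multiple of $n^{-1/3}$. The member's prediction $P^j$ is a function of $Z^j$ and independent calibration data. By Lemma 1,

$$
\|P^j-\eta_j\|^2=\|Y-P^j\|^2-\|Y-\eta_j\|^2\lesssim n^{-2/3}.
$$

When we expand $\frac1K\sum_j\eta_j$ around $Z_l$, the linear terms cancel. So

$$
\Bigl|\frac1K\sum_j\eta_j-\sigma(2Z_l)\Bigr|\lesssim\frac1K\sum_j\xi_j^2+v|Z_l|.
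$$

It follows that $R^*-b(l)=\|\bar P-\sigma(2Z_l)\|^2\lesssim v^2+n^{-2/3}$. By (19) and Lemma 4, the gap is at least

$$
(c\,c_0-Cc_0^2)\,n^{-1/2}-Cn^{-2/3}-\epsilon.
$$

Choosing $c_0$ to be a small absolute constant, and then $\epsilon$ small, completes the proof. ∎

**Remark.** The two exponents reflect different costs of withholding data. A calibration set of size $k$ costs $k^{-2/3}$ under both losses. Withholding it costs $k/n$ in the log-loss example. Under Brier loss it costs $vk/n$ when the members disagree by $v$ in mean square, but recalibration then recovers an amount of order $v^2$. The net cost is $O((k/n)^2)$.

## 5 The number of runs of the underlying algorithm

A *$B$-run IVAP* chooses $B$ subsets of the indices of its proper training set, independently of the data, and runs $\mathcal A$ on each. It scores an object by a function of the $B$ resulting scores. This function may be randomized and may depend on the whole proper training set. Algorithm 1 is a $K$-run IVAP, and Algorithm 2 is a $\lceil n^{2/5}\rceil$-run IVAP.

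**Proposition 4.** *Fix $K\ge3$ and $B\ge1$. There are constants $c,C>0$, depending on $K$ and $B$, with the following property. For all large $n$ there are a deterministic, order-invariant $\mathcal A$ and a distribution under which, for log loss, $R({\rm CVAP}_{\mathcal A})\le Cn^{-1/K}$, while every $B$-run IVAP has $R({\rm IVAP})\ge c$.*

*Proof.* Let $q$ be a prime dividing $K-1$, and let $\Gamma=\mathbb Z_q^d$ with $|\Gamma|\ge2B^K$. Call a subset of $\Gamma$ *free* if no $K$ of its elements, repetitions allowed, sum to zero.

An object is a triple $(y,F,w)$ of independent uniform components: a bit $y$, a free set $F$, and an element $w\in\Gamma$. Its label is $y$. On a training set of size $m$, the algorithm computes the sum $\omega$ of the components $w$. It scores $(y,F,w)$ by $2y-1$ if $\omega\notin F$, and by $0$ otherwise. On training sets of other sizes it gives score 0 to every object.

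In the CVAP each observation is used for training $K-1$ times, so the $K$ sums $\omega$ add up to zero. At least one of them therefore lies outside the test object's set $F$. Given $\omega$, each score value has probability either zero or at least $c$, and the label is a fair coin when the score is 0. So (18) holds, and the expected loss is at most $(cn)^{-1/K}+Cn^{-1/2}$.

Now take any $K$ of the subsets of size $m$ chosen by a $B$-run IVAP, with repetitions allowed. Some index must be covered a number of times not divisible by $q$. Otherwise, as $q\nmid K$, each of the at most $l-1$ available indices would be covered at most $K-1$ times, contradicting $Km=(K-1)l$. The total of the corresponding sums $\omega$ is therefore uniform on $\Gamma$.

By a union bound, the set of all the sums $\omega$ is free with probability at least $1/2$. Given this, it equals the test object's set $F$ with probability at least $2^{-|\Gamma|}$. On this event all $B$ test scores are zero, and the test label is a fair coin independent of the prediction. The expected loss is thus at least $2^{-|\Gamma|-1}\ln2$. ∎

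## 6 Conclusion

For deterministic, order-invariant algorithms, an IVAP can reproduce the accuracy of a CVAP on the same data, up to a term that depends only on the fold size $n$. In the worst case this term has order $n^{-1/2}$ for Brier loss when $K\le n^{1/4}$, and order $n^{-2/5}$, up to a factor $\ln^2n$, for log loss. The examples attaining these rates are artificial, the constants have not been optimized, and we have not tested the two algorithms empirically.

Three questions remain open. Is the logarithmic factor necessary? How fast must the number of runs grow under log loss? Does a similar result hold when a log-merged CVAP is evaluated by Brier loss, as in some experiments of [1]? In that case the loss is not convex in the quantity being averaged, and our arguments do not apply.
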